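\documentclass[12pt, reqno]{amsart}

\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wn}[2]{\|#1\|_{(#2)}}

\begin{document}

\title[Decay to equilibrium of all orders]{Decay to equilibrium of all orders for conservative Ginzburg--Landau dynamics with product measure}
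\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the conservative Ginzburg--Landau dynamics on $\Z^d$ with a product equilibrium measure, whose one-site law $e^{-V}$ satisfies a Poincar\'e inequality and has $V'\in L_4$. We prove that the variance of every local observable either decays faster than any power of time or is asymptotic to $c\,t^{-kd/2-j}$, with $c>0$ and integers $k\geq1$, $j\geq0$. The exponents, their multiplicities and the limiting profiles are exactly those of the Ornstein--Uhlenbeck case. We deduce the long time tails predicted by mode coupling theory, in every dimension.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

The return to equilibrium of an infinite spin system with a conservation law is an old problem in the theory of coercive inequalities. There is no spectral gap, and the decay is polynomial. Bounds of this kind were obtained from Nash type inequalities in \cite{BZ}, and by other methods in \cite{LY}, \cite{CCR} and \cite{INZ}. For zero range processes, Janvresse, Landim, Quastel and Yau \cite{JLQY} found the leading term for a local function $f$,
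\[
\Var_\mu(P_tf)=C_f\,t^{-d/2}+o(t^{-d/2}),
\]
and this has been extended to non-gradient exclusion processes in \cite{GY}. The constant $C_f$ is proportional to the square of the derivative of the equilibrium mean of $f$ with respect to the density. It vanishes on a hyperplane, and there the formula does not identify the rate.

In \cite{WZ}, Wang and Zegarlinski studied coercive inequalities of higher order, in which a minimizing polynomial is removed from the function. Their stated motivation was decay to equilibrium in infinite dimensions, and they closed with the suggestion that the faster multiparticle decay of the Ornstein--Uhlenbeck (O-U) semigroup could persist in other models. Their discussion concerns semigroups with a gap. We take up the question for conservative dynamics, where fluctuating hydrodynamics makes a precise prediction, see e.g. \cite{PR}, \cite{S}, \cite{D}. At long times a local observable should behave as a product of $k$ density fields carrying $j$ spatial derivatives, so that its variance is of order $t^{-kd/2-j}$. Such rates are accessible when the evolution closes on finitely many particles, as in the O-U case, in models with duality \cite{ACR}, or in the solvable quantum model of \cite{EP}. Without this structure the closest results we know are the second order Boltzmann--Gibbs principle of \cite{GJ}, which bounds time integrals, and the limit theorem for quadratic fields of \cite{GZ}.

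In this paper we prove the prediction to all orders for the Ginzburg--Landau model of \cite{GPV}, in every dimension. Throughout, the equilibrium measure is a product, and its one-site law $e^{-V}$ is assumed only to satisfy a Poincar\'e inequality and to have $V'\in L_4$. The main result is Theorem \ref{Thm.Main}. It says that for a local function $f$ either the variance decays faster than every power, or
\[
\Var_\mu(P_tf)\sim c\,t^{-s},\qquad c>0,\qquad s=\frac{kd}2+j,\qquad k\geq 1,\ j\geq 0 .
\]
In the second case $P_tf$ is asymptotic in $L_2$ to a multilinear polynomial whose coefficients are derivatives of the heat kernel. Every such exponent occurs. The number $N_s$ of linear conditions needed to pass from $O(t^{-s})$ to $o(t^{-s})$ does not depend on $V$, and is given by
\begin{equation}\label{e.count}
1+\sum_{s>0}N_s\,z^s=\prod_{\beta\in\mathbb{N}_0^d}\frac1{1-z^{d/2+\beta_1+\dots+\beta_d}} .
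\end{equation}
In particular, any prescribed polynomial rate holds on a subspace of finite codimension.

We begin with localisation estimates in Section \ref{Sec.Loc}. In Section \ref{Sec.Poinc} we prove a Poincar\'e inequality in which the minimizing multilinear polynomial is removed. Its constant grows more slowly than the square of the size of the box, which yields compactness on the diffusive scale. In Section \ref{Sec.Mom} we show that the quantities conserved in the O-U case are conserved in general up to a small relative error. The main theorem follows in Section \ref{Sec.Main} by iterating over scales. This iteration is modelled on the compactness method of Avellaneda and Lin \cite{AL} and on the renormalisation of parabolic equations in \cite{BKL}. The count \eqref{e.count} is an analogue of the Liouville theorems of homogenisation \cite{AKM}.

The last two sections contain applications. Removing from a local function its minimizing polynomial of degree $k-1$ gives the rate $t^{-\min\{kd/2,\;d/2+2\}}$, and this is optimal for every non-quadratic $V$ (Theorem \ref{Thm.Tight}). So the linear conditions above depend on the model, although their number does not. For correlations summed over space we obtain a similar dichotomy, together with the $t^{-d/2}$ long time tail and its exact amplitude (Theorem \ref{Thm.Tails}).

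We do not know whether a non-constant local function can decay faster than every power. We exclude this whenever its equilibrium mean is not locally constant in the density.

\section{Conservative Dynamics and Localisation}\label{Sec.Loc}

Let $V\in C^1(\R)$ be such that $\nu(da)\equiv e^{-V(a)}da$ is a probability measure. The following is assumed in every statement of the paper.

\medskip
\noindent\textbf{One-Site Condition}: there is $c_P\in(0,\infty)$ such that, for all locally Lipschitz $\varphi\in L_2(\nu)$,
\[
\Var_\nu(\varphi)\leq c_P\,\nu(|\varphi'|^2),\qquad\text{and}\qquad \nu(|V'|^4)<\infty. \tag{OSC}
\]

This covers all non-constant polynomials of even degree with positive leading coefficient. More generally it covers the potentials on $\R$ considered in \cite{WZ}, which satisfy Adams' regularity condition and $|V'|\to\infty$. The Poincar\'e inequality implies that $\nu$ has an exponential moment. We normalise $\nu$ to have mean $0$ and variance $1$. This is achieved by an affine change of the spin variable, which only rescales time.

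Let $\mu\equiv\nu^{\otimes\Z^d}$, $d\geq1$, with coordinates $\eta_x$ and translations $\tau_x\eta_y=\eta_{x+y}$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of the real space $L_2(\mu)$. A \emph{local function} is an element of $L_2(\mu)$ which depends on finitely many coordinates. Let $\cC$ be the space of $C^1$ local functions which are polynomially bounded together with their gradients. Put $\partial_x\equiv\partial/\partial\eta_x$. By (OSC), the adjoint $\partial_x^*=-\partial_x+V'(\eta_x)$ maps $\cC$ into $L_2(\mu)$. Hence the form
\[
\cE(f)\equiv\sum_{b=\{x,y\}}\|\partial_bf\|^2,\qquad \partial_b\equiv\partial_x-\partial_y,\qquad f\in\cC,
\]
with the sum over nearest neighbour bonds, is closable. Let $\cD$ be the domain of its closure, $L\geq0$ the associated operator and $P_t\equiv e^{-tL}$. This is the conservative Ginzburg--Landau semigroup. It commutes with translations, and by the spectral theorem
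\begin{equation}\label{e.energy}
\cE(P_tf)\leq t^{-1}\|f\|^2,\qquad \int_0^\infty\cE(P_tf)\,dt\leq\|f\|^2 .
\end{equation}

We use $|\cdot|$ for the maximum norm, also on tuples of points, and set $\Lambda_r\equiv\{x\in\Z^d:|x|\leq r\}$. Let $E_x$ denote integration over $\eta_x$, and $\EE_r$ the conditional expectation given the spins in $\Lambda_r$. We have the orthogonal decomposition of \cite{ES},
\[
f=\sum_{A\subset\Z^d\text{ finite}}f_A,\qquad f_A\equiv\prod_{x\in A}(1-E_x)\prod_{x\notin A}E_x\,f .
\]
With $r(A)\equiv\max_{x\in A}|x|$ and $r(\emptyset)\equiv0$, define for real $R\geq1$ and integer $\rho\geq1$
\[
\wn fR^2\equiv\sum_Ae^{2r(A)/R}\|f_A\|^2,\qquad\qquad Z_\rho\equiv\frac1\rho\sum_{r=\rho+1}^{2\rho}\EE_r .
\]
The first part of the next lemma is a version of the cutoff estimate of \cite{JLQY}. Averages of conditional expectations such as $Z_\rho$ were used in \cite{GGM}.

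\begin{lemma}\label{Lem.Loc}
There is $C\in(0,\infty)$ with the following properties.

\emph{(i)} For all $R\geq1$ and $t\geq0$ we have $\wn{P_tf}R\leq e^{Ct/R^2}\wn fR$.

\emph{(ii)} For $f\in\cD$,
\[
\cE(Z_\rho f)\leq2\cE(f)+C\rho^{-2}\|f\|^2,\qquad \|f-Z_\rho f\|\leq e^{-\rho/R}\wn fR .
\]
If $\Psi\in\cC$ depends only on the spins in $\Lambda_\rho$, then $\langle Z_\rho f,\Psi\rangle=\langle f,\Psi\rangle$ and $\cE(Z_\rho f,\Psi)=\cE(f,\Psi)$.
\end{lemma}

\begin{proof}
Say that a bond $b=\{x,y\}$ crosses $r$ if $|x|=r$ and $|y|=r+1$. A bond crosses at most one $r$, and a crossing bond is determined by $y$. For $f\in\cC$,
\begin{equation}\label{e.comm}
\partial_b\EE_rf=
\begin{cases}
\EE_r\partial_bf,& b\subset\Lambda_r,\\
\EE_r\partial_bf+\EE_r\partial_yf,& b\text{ crosses }r,\\
0,& b\cap\Lambda_r=\emptyset .
\end{cases}
\end{equation}
For $|y|=r+1$, integration by parts gives $\EE_r\partial_yf=\EE_r\big(V'(\eta_y)(\EE_{r+1}-\EE_r)f\big)$. The variables $V'(\eta_y)$ are centred and independent, so by Bessel's inequality
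\begin{equation}\label{e.cross}
\sum_{|y|=r+1}\|\EE_r\partial_yf\|^2\leq\nu(|V'|^2)\,\|(\EE_{r+1}-\EE_r)f\|^2 .
\end{equation}
In particular $\EE_r$ is bounded on $\cD$, so it suffices to prove the estimates on forms for $f\in\cC$.

If $b$ crosses $r$, then \eqref{e.comm} gives $\|\partial_bZ_\rho f\|\leq\|\partial_bf\|+\rho^{-1}\|\EE_r\partial_yf\|$. For the other bonds the last term is absent. Summing the squares and using \eqref{e.cross}, we get the first bound in (ii). The operator $Z_\rho$ multiplies $f_A$ by a number in $[0,1]$, which equals $1$ when $r(A)\leq\rho+1$. Moreover $\partial_b\Psi=0$ unless $b\subset\Lambda_{\rho+1}$. Together with \eqref{e.comm}, this gives the rest of (ii).

For (i), put $\omega_r\equiv e^{2r/R}$ and
\[
W\equiv1+\sum_{r=0}^{n-1}(\omega_{r+1}-\omega_r)(1-\EE_r),
\]
so that $W$ multiplies $f_A$ by $\omega_{\min\{r(A),n\}}$. By \eqref{e.comm}, a bond which crosses no $r<n$ contributes a nonnegative amount to $\cE(f,Wf)$. A bond which crosses $r<n$ is disjoint from $\Lambda_{r'}$ for all $r'<r$. It therefore contributes at least
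\[
\omega_r\|\partial_bf\|^2-(\omega_{r+1}-\omega_r)\|\partial_bf\|\,\|\EE_r\partial_yf\|
\geq-\frac{(\omega_{r+1}-\omega_r)^2}{4\omega_r}\|\EE_r\partial_yf\|^2 .
\]
Since $\omega_{r+1}-\omega_r\leq C\omega_r/R$, \eqref{e.cross} yields $\cE(f,Wf)\geq-CR^{-2}\langle f,Wf\rangle$. Hence
\[
\frac d{dt}\langle P_tf,WP_tf\rangle\leq2CR^{-2}\langle P_tf,WP_tf\rangle .
\]
We integrate this and let $n\to\infty$.
\end{proof}

\section{Poincar\'e Inequalities modulo Multilinear Polynomials}\label{Sec.Poinc}

The monomials $\prod_{x\in A}\eta_x$ are orthonormal. Let $\Pi$ be the orthogonal projection onto their closed span. Thus $\Pi g$ is the minimizing multilinear polynomial of a local function $g$. The point of the following theorem is that the exponent in \eqref{e.PI} is smaller than $2$.

\begin{theorem}\label{Thm.PI}
There is $C\in(0,\infty)$ such that, for every integer $\rho\geq1$ and every $g\in\cD$ depending only on the spins in $\Lambda_\rho$,
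\begin{equation}\label{e.degree}
\sum_A\#A\;\|g_A\|^2\leq c_P\sum_x\|\partial_xg\|^2\leq C\rho^2\,\cE(g)
\end{equation}
and
\begin{equation}\label{e.PI}
\|g-\Pi g\|^2\leq C\rho^{8/(d+4)}\,\cE(g).
\end{equation}
\end{theorem}

\begin{proof}
As $\EE_\rho$ is bounded on $\cD$, we may take $g\in\cC$. Put $u_x\equiv\partial_xg$. The left hand side of \eqref{e.degree} equals $\sum_x\|(1-E_x)g\|^2$, so the first inequality follows from (OSC). The map $x\mapsto u_x\in L_2(\mu)$ vanishes outside $\Lambda_\rho$, and its discrete Dirichlet energy is $\cE(g)$. The second inequality is the discrete Friedrichs inequality for this map.

Let $Q_x$ be the projection, in the variable $\eta_x$, onto the orthogonal complement of the affine functions. Let $T_K$ be the projection which keeps the components $g_A$ with $\#A\leq K$. All these projections commute, and $\Pi=\prod_x(1-Q_x)$. Hence
\begin{equation}\label{e.split}
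\|g-\Pi g\|^2\leq\|g-T_Kg\|^2+\sum_x\|Q_xT_Kg\|^2 .
\end{equation}
By \eqref{e.degree} the first term is at most $C\rho^2K^{-1}\cE(g)$.

For a function of one variable, one step of the downhill induction of \cite{WZ} reads
\[
\Var_\nu\big(\varphi(a)-\nu(\varphi')a\big)\leq c_P\Var_\nu(\varphi').
\]
Thus $\|Q_xh\|^2\leq c_P\|(1-E_x)\partial_xh\|^2$ for $h\in\cC$. We apply this to $h=T'g$, where $T'$ keeps the components with $\#(A\setminus\{x\})\leq K-1$. The operator $T'$ acts only on the variables other than $\eta_x$, so it commutes with $\partial_x$. Also $(1-E_x)T'=(1-E_x)T_K$ and $Q_xT'=Q_xT_K$. Therefore
\[
\|Q_xT_Kg\|^2\leq c_P\|(1-E_x)T_Ku_x\|^2 .
\]
Divide $\Z^d$ into cubes $B$ of side $\ell$, and let $u_B$ be the average of $u_x$ over $B$. For any $v\in L_2(\mu)$ we have $\sum_x\|(1-E_x)T_Kv\|^2\leq K\|v\|^2$. Using this with $v=u_B$, and the discrete Poincar\'e inequality in $B$, we get
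\[
\begin{split}
\sum_{x\in B}\|(1-E_x)T_Ku_x\|^2&\leq2\sum_{x\in B}\|u_x-u_B\|^2+2K\|u_B\|^2\\
&\leq C\ell^2\sum_{b\subset B}\|\partial_bg\|^2+2K\ell^{-d}\sum_{x\in B}\|u_x\|^2 .
\end{split}
\]
Summing over $B$ and returning to \eqref{e.split}, we arrive at
\[
\|g-\Pi g\|^2\leq C\big(\rho^2K^{-1}+\ell^2+K\ell^{-d}\rho^2\big)\cE(g).
\]
It remains to choose $\ell=\lceil\rho^{4/(d+4)}\rceil$ and $K=\lceil\ell^{d/2}\rceil$.
\end{proof}

\noindent\textbf{Kernels and compactness.}
We call $\bx=(x_1,\dots,x_k)\in(\Z^d)^k$ \emph{simple} if its points are distinct. Define
\[
\hat f_k(\bx)\equiv\langle f,\eta_{x_1}\cdots\eta_{x_k}\rangle\quad\text{for simple }\bx,\qquad\hat f_k(\bx)\equiv0\quad\text{otherwise},
\]
and $\hat f_0\equiv\mu(f)$. In the O-U case differentiation acts on the kernels by fixing one argument. The next lemma, a dual form of the Boltzmann--Gibbs principle, says that this is approximately true in general.

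\begin{lemma}\label{Lem.BG}
For $k\geq1$ and $g$ as in Theorem \ref{Thm.PI},
\[
\sum_{(x,\bz)\ \mathrm{simple}}\Big|\widehat{(\partial_xg)}_{k-1}(\bz)-\hat g_k(x,\bz)\Big|^2\leq C_k\,\rho^{8/5}\,\cE(g).
\]
\end{lemma}

\begin{proof}
Put $\theta(a)\equiv V'(a)-a$. By integration by parts and our normalisation, $\theta$ is orthogonal in $L_2(\nu)$ to the affine functions. The difference in the sum equals $\langle g,\theta(\eta_x)\eta_{z_1}\cdots\eta_{z_{k-1}}\rangle$. The functions $\theta(\eta_x)\prod_{z\in A}\eta_z$, $x\notin A$, are orthogonal to each other and to the range of $\Pi$. So the sum is at most $(k-1)!\,\nu(\theta^2)\|g-\Pi g\|^2$, and we apply \eqref{e.PI}.
\end{proof}

Let $\cF$ be the Hilbert space of sequences $F=(F_k)_{k\geq1}$, with $F_k\in L_2((\R^d)^k)$ symmetric in its $k$ points and
\[
\|F\|^2\equiv\sum_{k\geq1}\frac1{k!}\int|F_k|^2d\by<\infty .
\]
Define the rescaled kernels $S_Rf\in\cF$ by
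\[
(S_Rf)_k(\by)\equiv R^{kd/2}\hat f_k(\lfloor R\by\rfloor).
\]
For centred $f$ we have
\begin{equation}\label{e.SR}
\|S_Rf\|=\|\Pi f\|,\qquad\int e^{2|\by|}|(S_Rf)_k|^2d\by\leq C_k\wn fR^2 .
\end{equation}

\begin{theorem}\label{Thm.Comp}
Let $R_n\to\infty$, and let $f_n\in\cD$ be centred functions with
\[
\sup_n\big(\wn{f_n}{R_n}^2+R_n^2\,\cE(f_n)\big)<\infty .
\]
Then $\|f_n-\Pi f_n\|\to0$, and the sequence $S_{R_n}f_n$ is relatively compact in $\cF$.
\end{theorem}

\begin{proof}
We omit the index $n$. Fix $M\geq1$ and put $\rho\equiv\lceil MR\rceil$, $g\equiv Z_\rho f$. By Lemma \ref{Lem.Loc} we have $\|f-g\|\leq Ce^{-M}$ and $\cE(g)\leq CR^{-2}$. Since $M$ is arbitrary, it suffices to prove both claims for $g$. The first follows from \eqref{e.PI}. By \eqref{e.degree}, the components of $S_Rg$ with $k>K$ have total squared norm at most $CM^2/K$. So it remains to consider one value of $k$. The functions $(S_Rg)_k$ are bounded in $L_2$ and supported in a fixed cube.

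Put $\gamma(x,\bz)\equiv\widehat{(\partial_xg)}_{k-1}(\bz)$ for all $(x,\bz)$. By Bessel's inequality,
\begin{equation}\label{e.H1}
\sum_{\bz}\sum_{b=\{x,y\}}|\gamma(x,\bz)-\gamma(y,\bz)|^2\leq(k-1)!\,\cE(g)\leq C_kR^{-2}.
\end{equation}
The function $\gamma(\cdot,\bz)$ vanishes outside $\Lambda_{2\rho}$. Summing along a line, we see that $\max_x|\gamma(x,\bz)|^2$ is at most $C\rho$ times the inner sum in \eqref{e.H1}. So the sum of $\gamma^2$ over the tuples with $x\in\{z_1,\dots,z_{k-1}\}$ is at most $C_k\rho R^{-2}$, which tends to zero. On the other non-simple tuples $\gamma$ vanishes. Together with Lemma \ref{Lem.BG}, this shows that $\|\gamma-\hat g_k\|_{\ell_2}\to0$.

By \eqref{e.H1}, a shift of the first argument by $h\in\Z^d$ therefore changes $\hat g_k$ in $\ell_2$ by at most $C_k|h|/R+o(1)$, uniformly in $h$. By symmetry the same holds for the other arguments. Consequently
\[
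\limsup_{n\to\infty}\ \sup_{|\mathbf h|\leq\varepsilon}\big\|(S_Rg)_k(\cdot+\mathbf h)-(S_Rg)_k\big\|_{L_2}\leq C_k\,\varepsilon ,
\]
and the Kolmogorov--Riesz criterion applies.
\end{proof}

\section{Moments of Higher Order}\label{Sec.Mom}

Let $G_k$ be the heat kernel at time $1$ on $(\R^d)^k$, that is, the centred Gaussian density with covariance twice the identity.

\begin{definition}
A polynomial $q$ on $(\R^d)^k$, $k\geq1$, is of type $(k,j)$ if it is symmetric in the $k$ points and homogeneous of degree $j\geq0$. Its weight is
\[
w(q)\equiv\frac{kd}2+j .
\]
We denote by $\cA_s\subset\cF$ the linear span of the kernels $p(\partial)G_k$, where $p$ runs over the polynomials of all types $(k,j)$ with weight $s$.
\end{definition}

All weights belong to $\frac12\mathbb{N}$, and $\cA_s=\{0\}$ if $s$ is not a weight. The symmetrised monomials form a basis of the polynomials of each type. We let $\cB$ be the set of all of them. Counting them shows that the numbers $N_s\equiv\dim\cA_s$ satisfy \eqref{e.count}.

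Let $\Delta=\Delta_1+\dots+\Delta_k$ be the discrete Laplacian on $(\Z^d)^k$. Here $\Delta_i$ acts on the $i$-th point by $u\mapsto\sum_{y\sim x}(u(y)-u(x))$. Let $\Delta^c$ be the usual Laplacian on $(\R^d)^k$. For $q$ of type $(k,j)$ put
\[
q_t\equiv e^{-t\Delta}q,\qquad H_q\equiv e^{-\Delta^c}q ,
\]
both series being finite. For $R\geq1$ and $0\leq t\leq4R^2$ we have
\begin{equation}\label{e.qt}
|q_t(\bx)|\leq C_q(R+|\bx|)^j,\qquad|\Delta_1q_t(\bx)|\leq C_q(R+|\bx|)^{j-2}.
\end{equation}
We define the moments of $f$, their normalised versions and their continuous analogues by
\[
m_q(f,t)\equiv\sum_{\bx}q_t(\bx)\hat f_k(\bx),\qquad \mm_q^R(f)\equiv R^{-w(q)}m_q(f,R^2),\qquad \mm_q(F)\equiv\int H_qF_k\,d\by .
\]

\begin{lemma}\label{Lem.Mom}
\emph{(i)} $|\mm_q^R(f)|\leq C_q\wn fR$ for all $R\geq1$.

\emph{(ii)} Suppose $R_n\to\infty$, $\sup_n\wn{f_n}{R_n}<\infty$ and $S_{R_n}f_n\to F$. Then $e^{|\by|}F_k\in L_2$ for all $k$, and $\mm_q^{R_n}(f_n)\to\mm_q(F)$ for all $q$.

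\emph{(iii)} An element $F\in\cF$ with $e^{|\by|}F_k\in L_2$ for all $k$ is determined by the numbers $\mm_q(F)$, $q\in\cB$.

\emph{(iv)} On $\cA_s$ the functionals $\mm_q$ with $w(q)\neq s$ vanish, and those with $q\in\cB$, $w(q)=s$, form a basis of the dual space.
\end{lemma}

\begin{proof}
We have
\[
\mm_q^R(f)=\int R^{-j}q_{R^2}(\lfloor R\by\rfloor)\,(S_Rf)_k(\by)\,d\by .
\]
The first factor is bounded by $C_q(1+|\by|)^j$ and tends to $H_q(\by)$ as $R\to\infty$. Thus it converges in $L_2(e^{-2|\by|}d\by)$, and (i) and (ii) follow from \eqref{e.SR}.

The $H_q$ span all symmetric polynomials. If $\mm_q(F)=0$ for all $q$, then by symmetry all polynomial moments of $F_k$ vanish. The Fourier transform of $F_k$ is real analytic, so $F_k=0$. This gives (iii). Finally (iv) follows from the identity $\int H_q\;p(\partial)G_k\,d\by=(p(-\partial)q)(0)$.
\end{proof}

We now pass from the scale $R$ to the scale $2R$. The first result says that, up to finitely many moments, this step contracts as strongly as we wish.

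\begin{theorem}\label{Thm.Contr}
For every $\varepsilon>0$ there are $N,C_\varepsilon,R_\varepsilon\in(0,\infty)$ such that, for $R\geq R_\varepsilon$ and centred $f$ with $\wn fR<\infty$,
\[
\wn{P_{3R^2}f}{2R}\leq\varepsilon\wn fR+C_\varepsilon\max_{q\in\cB,\ w(q)\leq N}\big|\mm_q^{2R}(P_{3R^2}f)\big| .
\]
\end{theorem}

\begin{proof}
Otherwise there are $R_n\to\infty$ and centred $f_n$ with $\wn{f_n}{R_n}=1$ such that $g_n\equiv P_{3R_n^2}f_n$ satisfies
\[
\wn{g_n}{2R_n}>\varepsilon+n\max_{q\in\cB,\ w(q)\leq n}|\mm_q^{2R_n}(g_n)| .
\]
By Lemma \ref{Lem.Loc}(i) we have $\wn{g_n}{2R_n}\leq\wn{g_n}{R_n}\leq C$. So $\mm_q^{2R_n}(g_n)\to0$ for every $q$. By \eqref{e.energy}, Theorem \ref{Thm.Comp} applies to $g_n$ at the scales $2R_n$, and by Lemma \ref{Lem.Mom} the only limit point of $S_{2R_n}g_n$ is zero. Hence $\|g_n\|\to0$. The Cauchy--Schwarz inequality now gives $\wn{g_n}{2R_n}^2\leq\|g_n\|\,\wn{g_n}{R_n}\to0$, a contradiction.
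\end{proof}

\noindent\textbf{Almost conserved quantities.}
To follow the moments in time we have to restore the non-simple tuples. Let $\pi_n$ be the Appell polynomials of $\nu$, defined by
\begin{equation}\label{e.Appell}
\sum_{n\geq0}\pi_n(a)\frac{\lambda^n}{n!}=\frac{e^{\lambda a}}{\int e^{\lambda a'}\nu(da')} .
\end{equation}
Then $\pi_0=1$, $\pi_1(a)=a$, and for $n\geq1$ we have $\pi_n'=n\pi_{n-1}$ and $\nu(\pi_n)=0$. Thus $\pi_n$ is what remains of $a^n$ after the $L_2$ downhill induction of \cite{WZ}. For a tuple $\bx$ in which the site $y$ occurs $n_y$ times, put
\[
[\bx]\equiv\prod_y\pi_{n_y}(\eta_y).
\]
For simple $\bx$ this is $\eta_{x_1}\cdots\eta_{x_k}$. In general $\|[\bx]\|\leq C_k$, and $[\bx]=[\bx]_A$ with $A=\{x_1,\dots,x_k\}$. A set $A$ comes from at most $k^k$ tuples, so
\begin{equation}\label{e.Bessel}
\sum_{\bx\in(\Z^d)^k}\langle f,[\bx]\rangle^2\leq C_k\|f\|^2,\qquad\sum_{\bx\in(\Z^d)^k}e^{2|\bx|/R}\langle f,[\bx]\rangle^2\leq C_k\wn fR^2 .
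\end{equation}
If $\wn fR<\infty$ for some $R$, we may therefore define
\[
\ell_q(f)\equiv\sum_{\bx}q(\bx)\langle f,[\bx]\rangle .
\]

\begin{theorem}\label{Thm.Cons}
Let $q$ be of type $(k,j)$ and weight $w$. Let $R\geq1$ and $\wn fR<\infty$.

\emph{(i)} For $R^2\leq t\leq4R^2$,
\[
\big|m_q(P_{t-R^2}f,t)-m_q(f,R^2)\big|\leq C_q\,R^{w-1/6}\wn fR .
\]

\emph{(ii)} If $j\leq1$, then $\ell_q(P_tf)=\ell_q(f)$ for all $t\geq0$, and
\[
|m_q(f,R^2)-\ell_q(f)|\leq C_q\,R^{w-d/2}\wn fR .
\]
\end{theorem}

\begin{proof}
Let $\wn fR=1$, and put $f_t\equiv P_{t-R^2}f$ for $R^2\leq t\leq4R^2$. By Lemma \ref{Lem.Loc}(i), $\wn{f_t}R\leq C$. Fix an integer $\rho\geq R$. We call a term \emph{negligible} if it is bounded by $C\rho^Ce^{-\rho/(2R)}$, with $C$ depending only on $q$, $V$ and $d$. Consider the test function
\[
\Psi_t\equiv\sum_{\bx}h_t(\bx)[\bx],\qquad h_t(\bx)\equiv q_t(\bx)\,\mathbf 1_{\{|\bx|\leq\rho\}} .
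\]
There are at most $C\rho^{(k-1)d}$ non-simple tuples with $|\bx|\leq\rho$. By \eqref{e.qt} and \eqref{e.Bessel}, the tuples with $|\bx|>\rho$ make a negligible contribution to $m_q(f_t,t)$, and
\begin{equation}\label{e.step1}
|\langle f_t,\Psi_t\rangle-m_q(f_t,t)|\leq C\rho^{w-d/2}+\text{negligible}.
\end{equation}

Put $g_t\equiv Z_\rho f_t$. By Lemma \ref{Lem.Loc}(ii), for $t>R^2$,
\[
\frac d{dt}\langle f_t,\Psi_t\rangle=-\cE(g_t,\Psi_t)+\langle g_t,\partial_t\Psi_t\rangle .
\]
The relation $\pi_n'=n\pi_{n-1}$ and the symmetry of $h_t$ give $\partial_x\Psi_t=k\sum_\bz h_t(x,\bz)[\bz]$. Summing by parts in $x$, and using $\partial_tq_t=-\Delta q_t$, we get
\[
\begin{split}
-\cE(g_t,\Psi_t)&=k\sum_{x,\bz}\Delta_1h_t(x,\bz)\,\langle\partial_xg_t,[\bz]\rangle,\\
\langle g_t,\partial_t\Psi_t\rangle&=-k\sum_{|x|,|\bz|\leq\rho}\Delta_1q_t(x,\bz)\,\langle g_t,[x,\bz]\rangle .
\end{split}
\]
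Both sums have at most $C\rho^{kd}$ terms. Those with $|x|\geq\rho$ are negligible, because
\[
\langle\partial_xg_t,[\bz]\rangle=\langle(1-E_x)g_t,\partial_x^*[\bz]\rangle,\qquad\langle g_t,[x,\bz]\rangle=\langle(1-E_x)g_t,[x,\bz]\rangle ,
\]
while $\|(1-E_x)g_t\|\leq Ce^{-|x|/R}$ and, by (OSC), $\|\partial_x^*[\bz]\|\leq C$. In the remaining terms $\Delta_1h_t=\Delta_1q_t$. Hence, up to negligible terms,
\begin{equation}\label{e.step2}
\frac d{dt}\langle f_t,\Psi_t\rangle=k\sum_{|x|<\rho,\ |\bz|\leq\rho}\Delta_1q_t(x,\bz)\Big(\langle\partial_xg_t,[\bz]\rangle-\langle g_t,[x,\bz]\rangle\Big).
\end{equation}

We estimate this sum by the Cauchy--Schwarz inequality. By \eqref{e.qt} and Lemma \ref{Lem.BG}, the simple tuples contribute at most $C\rho^{w-2}\rho^{4/5}\cE(g_t)^{1/2}$. By \eqref{e.Bessel} and \eqref{e.degree}, the non-simple ones contribute at most
\[
C\rho^{w-2-d/2}\Big(\sum_x\|\partial_xg_t\|^2+\|g_t\|^2\Big)^{1/2}\leq C\rho^{w-2-d/2}\big(\rho\,\cE(g_t)^{1/2}+1\big).
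\]
Lemma \ref{Lem.Loc}(ii) and \eqref{e.energy} give $\int_{R^2}^{4R^2}\cE(g_t)^{1/2}dt\leq C\rho$. We integrate \eqref{e.step2} in time and use \eqref{e.step1} at both ends. This yields
\[
|m_q(f_t,t)-m_q(f,R^2)|\leq C\rho^{w-1/5}+\text{negligible}.
\]
To get (i), choose $\rho=\lceil R^{1+\kappa}\rceil$ with $\kappa>0$ so small that $(1+\kappa)(w-\frac15)\leq w-\frac16$.

If $j\leq1$, then $q_t=q$ and $\Delta_1q=0$. So the sum in \eqref{e.step2} vanishes. Letting $\rho\to\infty$ with $R$ fixed, we find that $\ell_q(f_t)$ is constant for $R^2\leq t\leq 4R^2$. Since $R$ may be increased, $\ell_q$ is conserved for all times. Finally, $\ell_q(f)-m_q(f,R^2)$ is the sum of $q(\bx)\langle f,[\bx]\rangle$ over non-simple tuples. The sum of $q(\bx)^2e^{-2|\bx|/R}$ over these tuples is at most $CR^{2j+(k-1)d}$, so the last bound follows from \eqref{e.Bessel}.
\end{proof}

The simplest conserved quantities have a thermodynamic meaning. For small $|\lambda|$ let $\mu_\lambda$ be the product measure with one-site law proportional to $e^{\lambda a}\nu(da)$. For a local function $f$ the map $\lambda\mapsto\mu_\lambda(f)$ is analytic near $0$. By \eqref{e.Appell},
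\begin{equation}\label{e.Dk}
D_kf\equiv\frac{d^k}{d\lambda^k}\mu_\lambda(f)\Big|_{\lambda=0}=\ell_q(f)\qquad\text{for }q=1\text{ of type }(k,0).
\end{equation}
If $D_1f=\dots=D_{k-1}f=0$, then $D_kf$ is also the $k$-th derivative of the equilibrium mean of $f$ with respect to the density.

\section{Decay to Equilibrium of All Orders}\label{Sec.Main}

Let $F\in\cF$ have finitely many nonzero components, each continuous and with Gaussian decay. We associate with it the multilinear function
\[
I_RF\equiv\sum_{k\geq1}\frac{R^{-kd/2}}{k!}\sum_{\bx\text{ simple}}F_k(\bx/R)\,\eta_{x_1}\cdots\eta_{x_k}.
\]
By dominated convergence, $S_RI_RF\to F$ and $\|I_RF\|\to\|F\|$ as $R\to\infty$.

\begin{theorem}\label{Thm.Main}
Suppose \emph{(OSC)} holds, and let $d\geq1$.

\emph{(i)} Let $f$ be a centred local function. Either $\Var_\mu(P_tf)=O(t^{-N})$ for every $N$, or there are a weight $s$ and a nonzero $F\in\cA_s$ such that
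\[
\lim_{t\to\infty}\big\|t^{s/2}P_tf-I_{\sqrt t}F\big\|=0,\qquad\text{and hence}\qquad\Var_\mu(P_tf)\sim\|F\|^2\,t^{-s}.
\]
If $D_kf\neq0$ for some $k\geq1$, then the second alternative holds with $s\leq kd/2$.

\emph{(ii)} Every weight $s$ and every nonzero $F\in\cA_s$ occur in \emph{(i)}, for some multilinear polynomial $f$.

\emph{(iii)} For every $s>0$, the local functions with $\Var_\mu(P_tf)=o(t^{-s})$ form a subspace of codimension exactly $\sum_{r\leq s}N_r$, with $N_r$ given by \eqref{e.count}.
\end{theorem}

For $\sigma\in\frac1{12}\mathbb{N}_0$, let $\cL_\sigma$ be the space of centred local functions such that
\[
\wn{P_tf}{\sqrt t}=O(t^{-\sigma/2})\qquad\text{as }t\to\infty .
\]
By Lemma \ref{Lem.Loc}(i), $\cL_0$ contains all centred local functions. The theorem rests on the following self-improvement.

\begin{lemma}\label{Lem.Boot}
For each $\sigma\in\frac1{12}\mathbb{N}_0$ there is a linear map $\Theta_\sigma:\cL_\sigma\to\cA_\sigma$ such that
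\begin{equation}\label{e.profile}
\lim_{t\to\infty}\big\|t^{\sigma/2}P_tf-I_{\sqrt t}\,\Theta_\sigma f\big\|=0 .
\end{equation}
Its kernel is $\cL_{\sigma+1/12}$. If $q$ has weight $\sigma$ and degree $j\leq1$, then
\begin{equation}\label{e.exact}
\mm_q(\Theta_\sigma f)=\ell_q(f).
\end{equation}
\end{lemma}

\begin{proof}
Let $f\in\cL_\sigma$ and $\sigma'\equiv\sigma+\frac1{12}$. For $t\geq1$ put $a(t)\equiv\wn{P_tf}{\sqrt t}$ and $m_q(t)\equiv m_q(P_tf,t)$. Let $q$ have weight $w$. We apply Lemma \ref{Lem.Mom}(i) and Theorem \ref{Thm.Cons}(i) to $P_tf$ with $R=\sqrt t$. This gives
\[
m_q(t)=O\big(t^{(w-\sigma)/2}\big),\qquad\sup_{t\leq t'\leq4t}|m_q(t')-m_q(t)|=O\big(t^{(w-\sigma-1/6)/2}\big).
\]
We sum the second bound along a geometric sequence of times. If $w>\sigma'$, we get $m_q(t)=O(t^{(w-\sigma')/2})$. If $w\leq\sigma'$, the increments are summable and
\[
m_q(t)=c_q+O\big(t^{(w-\sigma-1/6)/2}\big)
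\]
with a constant $c_q$. By the first bound, $c_q=0$ when $w<\sigma$. No weight lies strictly between $\sigma$ and $\sigma'$. So in all cases
\begin{equation}\label{e.moments}
\mm_q^{\sqrt t}(P_tf)=
\begin{cases}
c_q\,t^{-\sigma/2}+O(t^{-\sigma'/2}),& w=\sigma,\\
O(t^{-\sigma'/2}),& w\neq\sigma .
\end{cases}
\end{equation}
By Lemma \ref{Lem.Mom}(iv) there is a unique $\Theta_\sigma f\in\cA_\sigma$ with $\mm_q(\Theta_\sigma f)=c_q$ for all $q$ of weight $\sigma$. It depends linearly on $f$.

By \eqref{e.energy} we have $\cE(P_tf)\leq2t^{-1}\|P_{t/2}f\|^2$. Hence Theorem \ref{Thm.Comp} applies to $t^{\sigma/2}P_tf$, with $R=\sqrt t$, along any sequence $t\to\infty$. By \eqref{e.moments} and Lemma \ref{Lem.Mom}, every limit point of $t^{\sigma/2}S_{\sqrt t}P_tf$ has the same moments as $\Theta_\sigma f$, and so is equal to it. Since also $t^{\sigma/2}\|(1-\Pi)P_tf\|\to0$, we obtain \eqref{e.profile}.

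It follows that $\Theta_\sigma$ vanishes on $\cL_{\sigma'}$. Conversely, let $\Theta_\sigma f=0$. Theorem \ref{Thm.Contr} with $\varepsilon=2^{-\sigma'-1}$ and \eqref{e.moments} give, for large $t$,
\[
a(4t)\leq2^{-\sigma'-1}a(t)+Ct^{-\sigma'/2}.
\]
Thus $v_n\equiv2^{n\sigma'}a(4^n)$ satisfies $v_{n+1}\leq\frac12v_n+C'$ for large $n$, and is bounded. By Lemma \ref{Lem.Loc}(i), $a(t)\leq Ca(4^n)$ for $4^n\leq t\leq4^{n+1}$. Hence $f\in\cL_{\sigma'}$.

Finally, if $j\leq1$ and $w=\sigma$, then Theorem \ref{Thm.Cons}(ii) gives
\[
|m_q(t)-\ell_q(f)|\leq Ct^{\sigma/2-d/4}a(t)\to0 ,
\]
which is \eqref{e.exact}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm.Main}]
(i) If $f$ belongs to every $\cL_\sigma$, we have the first alternative. Otherwise let $s$ be the largest index with $f\in\cL_s$. By Lemma \ref{Lem.Boot}, $F\equiv\Theta_sf$ is nonzero. In particular $s$ is a weight. If $f\in\cL_{kd/2+1/12}$, then $\Theta_{kd/2}f=0$, so $D_kf=0$ by \eqref{e.Dk} and \eqref{e.exact}. This gives the last assertion.

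(ii) Fix a weight $s$ and let $n_s\equiv\sum_{r\leq s}N_r$. We will construct a space $Y$ of centred multilinear polynomials with
\begin{equation}\label{e.Y}
\dim Y=n_s,\qquad Y\cap\cL_{s+1/2}=\{0\}.
\end{equation}
This is sufficient. Indeed, $\cL_{s+1/12}=\cL_{s+1/2}$ by Lemma \ref{Lem.Boot}, as there are no weights in $(s,s+\frac12)$. So the successive quotients of the filtration $Y\cap\cL_r$, $r\leq s+\frac1{12}$, have total dimension $n_s$. The maps $\Theta_r$ embed them into the spaces $\cA_r$, $r\leq s$, which have the same total dimension. Therefore all these maps are onto.

The idea is to start the iteration at a scale where the errors are already small. The $n_s$ functionals $\mm_q$ with $q\in\cB$, $w(q)\leq s$, are linearly independent on finite sequences of continuous compactly supported symmetric kernels. Choose a space $X$ of such sequences, of dimension $n_s$, on which they remain independent. Put $Y\equiv I_RX$, with $R$ to be chosen large.

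For $f\in Y$ define $R_n\equiv2^nR$, $f_0\equiv f$, $f_{n+1}\equiv P_{3R_n^2}f_n$. Let $\zeta\equiv2^{-s-1/4}$, and take $N$ and $C_\varepsilon$ from Theorem \ref{Thm.Contr} with $\varepsilon=\zeta/2$. We may assume $N\geq s+1$. With $q$ running over $\cB$, set
\[
a_n\equiv\wn{f_n}{R_n},\qquad b_n\equiv\max_{s<w(q)\leq N}|\mm_q^{R_n}(f_n)|,\qquad c_n\equiv\max_{w(q)\leq s}|\mm_q^{R_n}(f_n)| .
\]
On the finite dimensional space $X$ we have $\wn{I_RF}R\leq C\|F\|$, and $\mm_q^R(I_RF)\to\mm_q(F)$ uniformly on the unit sphere. So for large $R$ the map $I_R$ is injective on $X$. Using also Lemma \ref{Lem.Mom}(i), we find constants $K_1\geq1$ and $K_2\geq2C_\varepsilon K_1$, independent of large $R$ and of $f\in Y$, such that
\begin{equation}\label{e.cone}
b_n\leq K_1c_n,\qquad a_n\leq K_2c_n
\end{equation}
holds for $n=0$.

Suppose \eqref{e.cone} holds for some $n$. By Theorem \ref{Thm.Cons}(i), for $w(q)\leq N$,
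\[
\big|\mm_q^{R_{n+1}}(f_{n+1})-2^{-w(q)}\mm_q^{R_n}(f_n)\big|\leq CR^{-1/6}a_n\leq CK_2R^{-1/6}c_n .
\]
If $R$ is large enough, independently of $n$ and $f$, it follows that
\[
\begin{split}
c_{n+1}&\geq\big(2^{-s}-CK_2R^{-1/6}\big)c_n\geq\zeta c_n,\\
b_{n+1}&\leq\big(2^{-s-1/2}K_1+CK_2R^{-1/6}\big)c_n\leq\zeta K_1c_n\leq K_1c_{n+1}.
\end{split}
\]
Theorem \ref{Thm.Contr} then gives
\[
a_{n+1}\leq\tfrac12\zeta K_2c_n+C_\varepsilon K_1c_{n+1}\leq K_2c_{n+1}.
\]
So \eqref{e.cone} holds for all $n$, and $\zeta^nc_0\leq c_n\leq Ca_n$.

Now let $f\in Y\cap\cL_{s+1/2}$. We have $f_n=P_{t_n}f$ with $t_n=R_n^2-R^2$, and $\frac34R_n^2\leq t_n\leq R_n^2$ for $n\geq1$. Hence
\[
a_n\leq\wn{P_{t_n}f}{\sqrt{t_n}}=O(2^{-n(s+1/2)})=o(\zeta^n).
\]
This forces $c_0=0$, so $a_0=0$ and $f=0$. We have proved \eqref{e.Y}.

(iii) Let $\sigma$ be the largest element of $\frac1{12}\mathbb{N}_0$ with $\sigma\leq s$. By the proof of (i), the subspace in question is the sum of $\cL_{\sigma+1/12}$ and the constants. By (ii), each $\Theta_r$ induces an isomorphism of $\cL_r/\cL_{r+1/12}$ onto $\cA_r$.
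\end{proof}

\begin{remark}
The first alternative in \emph{(i)} requires $\mu_\lambda(f)$ to be constant for small $\lambda$. By uniqueness of the Laplace transform, every non-constant square integrable function of a single spin therefore decays according to an exact power law.
\end{remark}

\begin{remark}
For $d=1$ the exponents are $s=n/2$, $n\geq 1$, and $N_s$ is the number of partitions of $n$ into odd parts. For $d\geq2$ the limiting profile is unique up to a scalar at $s=d/2$, and the next exponent is $d/2+1$.
\end{remark}

\section{Removing the Minimizing Polynomial}

For a local function $f$, let $M_{k,2}(f)$ be its $L_2$ minimizing polynomial of degree at most $k-1$, as in \cite{WZ}. Since $\mu$ is a product, $f-M_{k,2}(f)$ is a local function orthogonal to all polynomials of degree less than $k$, in any of the spins. If $V$ is quadratic, $P_t$ acts on each Wiener chaos by the discrete heat semigroup, and the variance of such a function is $O(t^{-kd/2})$. For every other $V$ the gain saturates.

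\begin{theorem}\label{Thm.Tight}
Suppose \emph{(OSC)} holds. Let $k\geq1$ and
\[
s_k\equiv\min\Big\{\frac{kd}2,\ \frac d2+2\Big\}.
\]
If a local function $f$ is orthogonal to all polynomials of degree less than $k$, then $\Var_\mu(P_tf)=O(t^{-s_k})$. If moreover $(k-1)d<4$, then
\begin{equation}\label{e.multi}
\Var_\mu(P_tf)=\frac{(D_kf)^2}{k!}\,(8\pi t)^{-kd/2}+o(t^{-kd/2}).
\end{equation}
If $V$ is not quadratic, then for all $k$ and $d$ there is such an $f$ with $\Var_\mu(P_tf)\sim c\,t^{-s_k}$, $c>0$.
\end{theorem}

\begin{proof}
Let $\sigma<d/2+2$ and $f\in\cL_\sigma$. Every type $(k',j)$ of weight $\sigma$ has $j\leq1$. So $\Theta_\sigma f$ is determined by \eqref{e.exact}. Since $[\bx]$ is a polynomial whose degree is the length of $\bx$, we have $\ell_q(f)=0$ when $k'<k$. Hence $\Theta_\sigma f=0$ if $\sigma<s_k$, and by induction $f\in\cL_{s_k}$.

If $(k-1)d<4$, the same argument applies at $\sigma=kd/2$, where only the type $(k,0)$ can contribute. Thus $\Theta_\sigma f=(D_kf)\,G_k$. As $\int G_k^2\,d\by=(8\pi)^{-kd/2}$, we get \eqref{e.multi}.

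We turn to optimality. If $s_k=kd/2$, take $f=\eta_{x_1}\cdots\eta_{x_k}$ with distinct points. Then $D_kf=k!$, and Theorem \ref{Thm.Main}(i) gives the claim.

Now let $s_k=d/2+2$, with $V$ not quadratic. Put $T(a)\equiv\int_a^\infty a'\,\nu(da')$, which is positive. We claim that $p\equiv Te^{V}$ is not a polynomial. Indeed, $T'(a)/T(a)=-a/p(a)$. If $p$ were constant, $V$ would be quadratic. If $p$ were a non-constant positive polynomial, its degree would be at least two. Then $T$, and so $e^{-V}=T/p$, would be bounded below by a negative power of $2+|a|$, whereas $\nu$ has an exponential moment.

Consequently there is $\varphi\in C_0^\infty(\R)$ which is orthogonal in $L_2(\nu)$ to the polynomials of degree at most $k$ and has $\int\varphi T\,da\neq0$. Let $g$ be the centred function of $\eta_0$ whose derivative is $\varphi(\eta_0)$. Then $D_1g=\langle g,\eta_0\rangle=\int\varphi T\,da\neq0$. The function $g$ is in the domain of $L$, and $f\equiv Lg=\sum_b\partial_b^*\partial_bg$ is local. For a polynomial $\Psi$ of degree less than $k$,
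\[
\langle f,\Psi\rangle=\sum_{y\sim0}\langle\varphi(\eta_0),(\partial_0-\partial_y)\Psi\rangle=0 .
\]
By \eqref{e.multi} with $k=1$, we have $v(t)\equiv\|P_tg\|^2\sim c\,t^{-d/2}$ with $c>0$. By the spectral theorem $v$ and $-v'$ are convex, so this asymptotic relation may be differentiated twice. Hence
\[
\Var_\mu(P_tf)=\tfrac14v''(t)\sim c'\,t^{-d/2-2},\qquad c'>0 .\qedhere
\]
\end{proof}

\section{Long Time Tails}

For a local function $f$ consider the time correlation of the corresponding extensive observable,
\[
\Gamma_f(t)\equiv\sum_{x\in\Z^d}\operatorname{Cov}_\mu(\tau_xf,P_tf).
\]
For nonempty $A$ we have $r(A)+r(A-x)\geq|x|$. Hence, for centred $f$ and $g$,
\begin{equation}\label{e.cluster}
|\langle\tau_xf,g\rangle|\leq e^{-|x|/R}\wn fR\wn gR .
\end{equation}
So the series converges absolutely. Neither $\Gamma_f$ nor $D_kf$ changes if we add to $f$ a difference $g-\tau_xg$ with $g$ local. We first show that such differences act as derivatives on the profiles. Let $e_1,\dots,e_d$ be the unit vectors of $\Z^d$, and let $\Sigma_i$ be the derivative on $(\R^d)^k$ in the direction $\mathbf e_i\equiv(e_i,\dots,e_i)$. It maps $\cA_{s-1}$ into $\cA_s$.

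\begin{lemma}\label{Lem.Grad}
If $g\in\cL_{s-1}$, then $g-\tau_{e_i}g\in\cL_s$ and $\Theta_s(g-\tau_{e_i}g)=\Sigma_i\Theta_{s-1}g$.
\end{lemma}

\begin{proof}
Put $f\equiv g-\tau_{e_i}g$ and $F\equiv\Theta_{s-1}g$. For $q$ of type $(k,j)$,
\[
m_q(P_tf,t)=\sum_\bx\big(q_t(\bx)-q_t(\bx+\mathbf e_i)\big)\widehat{(P_tg)}_k(\bx).
\]
Take $t=R^2$ and $\bx=\lfloor R\by\rfloor$. The bracket, multiplied by $R^{1-j}$, tends to $-\Sigma_iH_q(\by)$ and is bounded by a polynomial in $|\by|$. As in Lemma \ref{Lem.Mom}(ii), we obtain
\[
\lim_{t\to\infty}t^{s/2}\,\mm_q^{\sqrt t}(P_tf)=-\int(\Sigma_iH_q)\,F_k\,d\by=\mm_q(\Sigma_iF).
\]
If $f\in\cL_\sigma$ with $\sigma<s$, this and \eqref{e.moments} show that $\Theta_\sigma f=0$. By induction $f\in\cL_s$, and the same limit identifies $\Theta_sf$.
\end{proof}

\begin{theorem}\label{Thm.Tails}
Suppose \emph{(OSC)} holds, and let $f$ be a local function.

\emph{(i)} Either $\Gamma_f(t)=O(t^{-N})$ for every $N$, or $\Gamma_f(t)\sim c\,t^{-(k-1)d/2-j}$ with $c>0$ and integers $k\geq1$, $j\geq0$.

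\emph{(ii)} If $D_1f=\dots=D_{k-1}f=0$ and $(k-2)d<4$, then
\[
\Gamma_f(t)=\frac{(D_kf)^2}{k!\;k^{d/2}}\,(4\pi t)^{-(k-1)d/2}+o\big(t^{-(k-1)d/2}\big).
\]
In particular, in every dimension, if $D_1f=0$ then
\[
\Gamma_f(t)=\tfrac12(D_2f)^2\,(8\pi t)^{-d/2}+o(t^{-d/2}).
\]
\end{theorem}

\begin{proof}
We may assume that $f$ is centred. Suppose $f\in\cL_s$ and $F=\Theta_sf$. We have
\[
\Gamma_f(2t)=t^{d/2}\int_{\R^d}\big\langle\tau_{\lfloor\sqrt t\,y\rfloor}P_tf,P_tf\big\rangle\,dy .
\]
By \eqref{e.profile}, the integrand multiplied by $t^s$ tends to $\langle\tau_yF,F\rangle_\cF$, where $\tau_y$ shifts all points by $y$. By \eqref{e.cluster} it is dominated by $Ce^{-|y|}$. Hence
\begin{equation}\label{e.J}
\lim_{t\to\infty}t^{s-d/2}\,\Gamma_f(2t)=J(F)\equiv\int_{\R^d}\langle\tau_yF,F\rangle_\cF\,dy .
\end{equation}
Write $F_k=p_k(\partial)G_k$. With $|\xi|_2$ the Euclidean norm, Plancherel's theorem gives
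\[
J(F)=\sum_k\frac1{k!}\int_{\xi_1+\dots+\xi_k=0}p_k(\xi)^2\,e^{-2|\xi|_2^2}\;\frac{d\xi_1\cdots d\xi_{k-1}}{(2\pi)^{(k-1)d}} ,
\]
where the term $k=1$ means $p_1(0)^2$.

If $J(F)>0$, we have the second alternative in (i). If $J(F)=0$, then each $p_k$ vanishes on the subspace $\xi_1+\dots+\xi_k=0$. Therefore
\[
p_k=\sum_{i=1}^d(\xi_1^i+\dots+\xi_k^i)\,p_{k,i}
\]
with polynomials $p_{k,i}$, which can be taken homogeneous and, after averaging over permutations, symmetric. Thus $F=\sum_i\Sigma_iF^i$ with $F^i\in\cA_{s-1}$. If $F\neq0$, Theorem \ref{Thm.Main}(ii) provides $g^i\in\cL_{s-1}$ with $\Theta_{s-1}g^i=F^i$. If $F=0$, take $g^i=0$. By Lemmas \ref{Lem.Boot} and \ref{Lem.Grad},
\[
f-\sum_i(g^i-\tau_{e_i}g^i)\in\cL_{s+1/12},
\]
and this function has the same $\Gamma$ and the same $D_k$ as $f$. We start at $s=0$ and repeat the construction. If it never stops, \eqref{e.J} gives the first alternative. This proves (i).

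For (ii), note that $kd/2<d+2$. Consider a stage $s\leq kd/2$ of the construction and a type $(k',j)$ of weight $s$. Then $k'=1$ or $j\leq1$. If $j\geq1$, a polynomial of such a type vanishes when $\xi_1+\dots+\xi_{k'}=0$, so it does not contribute to $J$. If $j=0$, the corresponding component of $F$ is $(D_{k'}f)G_{k'}$, by \eqref{e.exact}. Hence $J(F)=0$ at all stages $s<kd/2$. At $s=kd/2$ we get
\[
J(F)=\frac{(D_kf)^2}{k!}\int_{\R^d}\big((G_1*G_1)(y)\big)^k\,dy=\frac{(D_kf)^2}{k!\;k^{d/2}}\,(8\pi)^{-(k-1)d/2},
\]
and the claim follows from \eqref{e.J}.
\end{proof}

\end{document}
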